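# How many efficient points must change in a sum of sets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Except in trivial cases, adding a finite set $B$ to a finite set of alternatives in $\mathbb{R}^q$ changes the efficient set. This paper asks how small the change can be when there are at least $n$ efficient points. We prove that the least change is either of order $n$ or at most of order $\sqrt n$, and that every order $n^\alpha$ with rational $\alpha\in[0,1/2]$ occurs. For rational $B$, the change is sublinear exactly when some set, possibly infinite, has a nonempty efficient set that the addition of $B$ leaves intact. Which alternative holds is decidable for two criteria and undecidable for three.

## 1 Introduction

Suppose that alternatives are represented by points of $\mathbb{R}^q$, $q\geqq 2$, with larger values preferred in every coordinate. Write $x\geqq y$ if $x_i\geqq y_i$ for all $i$. If in addition $x\neq y$, write $x\succ y$ and say that $x$ *dominates* $y$. A point of a set $X$ is *efficient* if no point of $X$ dominates it, and $\mathscr{E}(X)$ denotes the set of efficient points.

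Mifrani (2024) studies the equality
$$\mathscr{E}(A+B)=\mathscr{E}(A),\tag{E}$$
where $A+B=\{a+b:a\in A,\ b\in B\}$. Extending a result of Yu (1985) and Ehrgott (2005), that paper shows that (E) holds whenever $0\in B$ and $0\geqq b$ for all $b\in B$. Its Theorems 7–10, which are set in general groups, give conditions under which members of $B$ incomparable with $0$ make (E) fail for finite $A$. Its examples show that (E) can nevertheless hold for infinite $A$.

This contrast raises a quantitative question: *by how much must (E) fail for a large finite set?* Fix a finite nonempty $B$, and put
$$d(A)=\bigl|\mathscr{E}(A+B)\,\triangle\,\mathscr{E}(A)\bigr|,\qquad \delta_B(n)=\min\{d(A):A\subset\mathbb{R}^q\text{ finite},\ |\mathscr{E}(A)|\geqq n\},$$
where $\triangle$ is the symmetric difference. The failure theorems just mentioned assert that $d(A)\geqq1$. We ask which orders of growth $\delta_B$ can have, and how they are related to the infinite solutions of (E).

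Without the efficiency operator, this is a classical isoperimetric problem. If $B$ contains $0$ and generates a group of rank $p\geqq1$, the least value of $|(A+B)\triangle A|$ over $n$-point sets has order $n^{1-1/p}$ (see Barber and Erde, 2018). The exponents are thus $0,\frac12,\frac23,\frac34,\dots$. Efficient sets behave very differently: no exponent strictly between $\frac12$ and $1$ is possible, and every rational exponent from $0$ to $\frac12$ is.

Other work on efficient points in sum sets mainly concerns their computation and their number (Klamroth, Lang and Stiglmayr, 2024; Funke et al., 2025). It is known that a few well-placed points can make most of a sum inefficient. Eliahou, Herzog and Saem (2018), working with monomial ideals, obtain arbitrarily large planar sets with $\mathscr{E}(A)=A$ and $|\mathscr{E}(A+A)|=9$. Gokaj, Marianczuk and Truschel (2026) enlarge both summands to obtain an efficient set of constant size. We use auxiliary points in a similar spirit, but here $B$ is fixed and nearly all of $\mathscr{E}(A)$ has to survive. Our undecidability proof relies on the snake tiling theorem of Adleman, Kari, Kari and Reishus (2002). We know of no earlier study of $\delta_B$.

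Section 2 fixes the terminology. Section 3 presents the results, and Section 4 discusses what they leave open. Two longer constructions are placed in the appendix.

## 2 Notation and assumptions

Throughout, $B\subset\mathbb{R}^q$ is finite and nonempty, $B^0=B\cup\{0\}$, and $\Lambda$ is the additive group generated by $B$. Implied constants depend only on $B$. A vector of ones is written $\mathbf 1$. The function $\delta_B$ is nondecreasing, is at most $(|B|+1)n$, and is unchanged when $B$ is multiplied by a positive number. A rational $B$ may therefore be assumed integral.

Given $A$, we distinguish the *kept*, *lost* and *new* points:
$$S=\mathscr{E}(A)\cap\mathscr{E}(A+B),\qquad L=\mathscr{E}(A)\setminus S,\qquad N=\mathscr{E}(A+B)\setminus S.$$
Thus $d(A)=|L|+|N|$. The following observations are immediate.

- **(O1)** If $a\in A$, $b\in B$ and $a+b\in S\cup N$, then $a\in S\cup L$.
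- **(O2)** No point of $A+B^0$ dominates a point of $S$. In particular, $x\geqq s$ is impossible for $x\in N$ and $s\in S$.
- **(O3)** If $A$ is finite, then every $y\in A+B$ satisfies $y\leqq x$ for some $x\in S\cup N$.

A nonempty set $F\subseteq\mathbb{R}^q$ is a *pattern* if no point of $F+B^0$ dominates a point of $F$. By (O2), a nonempty $S$ is a pattern. A *path* in $F$ is a sequence of points of $F$ whose successive differences, its *steps*, belong to $B$. A path is *simple* if its points are distinct. We write $F[f]$ for the set of points reachable from $f$ by paths in $F$, including $f$ itself.

A point $u$ is *harmless* for $F$ if $u+b\geqq f$ holds for no $b\in B^0$ and $f\in F$. It *covers* $x$ if $x\leqq u+b$ for some $b\in B$. Note that $x$ is covered by a harmless point exactly when $x-b$ is harmless for some $b\in B$.

A *source* of $F$ is a point of $F\setminus(F+B)$. A *leak* of $F$ is a point of $(F+B)\setminus F$ that no harmless point covers. A pattern is *tight* if it has no leaks, and *perfect* if it has neither leaks nor sources.

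A nonempty subset of a pattern is a pattern, and harmless points remain harmless for it. Hence a nonempty intersection of a perfect pattern with a coset of $\Lambda$ is perfect. After translation, perfect patterns may thus be sought inside $\Lambda$.

Finally, call $b\in B$ *blocked* if $b+b'\succ0$ for some $b'\in B$.

- **(O4)** If $F$ is a pattern and $b$ is blocked, then $f+b\leqq f'$ holds for no $f,f'\in F$. In particular, $b$ is not a step of any path in $F$.

Indeed, we would otherwise have $f'+b'\geqq f+b+b'\succ f$.

## 3 The order of failure of equality (E)

Table 1 collects the results of this section.

| Result | $q$ | $B$ | Behavior of $\delta_B(n)$ |
|---|---|---|---|
| Theorem 1 | any | any | $\Theta(n)$ or $O(\sqrt n)$ |
| Theorem 1 | any | rational | $O(\sqrt n)$ if and only if (E) holds for some $A$ with $\mathscr{E}(A)\neq\emptyset$ |
| Theorem 2 | depends on $\alpha$ | integral, suitably chosen | $\Theta(n^\alpha)$, for any rational $\alpha\in[0,\frac12]\cup\{1\}$ |
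| Theorem 3 | $2$ | rational | $O(1)$, $\Theta(\sqrt n)$ or $\Theta(n)$, and the case is decidable |
| Example 2 | $3$ | two specific points | $\Theta(n^{1/3})$ |
| Theorem 4 | $\geqq3$ | integral | Undecidable whether $\Theta(n)$ |

*Table 1. Main results on the least number of efficient points that change.*

We state the principal theorem first and prove it after four lemmas.

**Theorem 1.** *Either $\delta_B(n)=\Theta(n)$ or $\delta_B(n)=O(\sqrt n)$. The second alternative holds if some $A\subseteq\mathbb{R}^q$ satisfies (E) with $\mathscr{E}(A)\neq\emptyset$. When $B\subset\mathbb{Q}^q$, it holds only if such an $A$ exists.*

The first two lemmas translate between sets of alternatives and patterns.

**Lemma 1.** *Let $A$ be finite or infinite, and let $K$ be a coset of $\Lambda$ that meets $S$. The sources of the pattern $F=S\cap K$ lie in $(L\cap K)+B$, and its leaks lie in $N\cap K$.*

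*Proof.* By (O1), a source has the form $a+b$ with $a\in(S\cup L)\cap K$. Since $a\notin F$, we have $a\in L$.

Now let $x\in(F+B)\setminus F$ and $x\notin N$. Then $x\in K\setminus S$, so $x$ is inefficient in $A+B$, say $a+b\succ x$. If $x-b+b'\geqq f$ for some $b'\in B^0$ and $f\in F$, then $a+b'\succ f$, contrary to (O2). So $x-b$ is harmless, and $x$ is not a leak. ∎

**Lemma 2.** *Let $F$ be a finite pattern with $\sigma$ sources. Let $U$ be a finite set of harmless points that together cover all but $\ell$ points of $(F+B)\setminus F$. Then, for every $k\geqq1$,*
$$\delta_B(k|F|)\leqq k(\sigma+\ell)+(|B|+1)|U|.$$

*Proof.* The idea is that many slightly displaced copies of $F$ can share one copy of $U$. Choose $\varepsilon>0$ so small that $x+\varepsilon\mathbf 1\geqq y$ implies $x\geqq y$ for all $x,y$ in the finite set $(F\cup U)+B^0$. Let $T\subset[0,\varepsilon)^q$ consist of $k$ points with equal coordinate sums, and put
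$$A=(F+T)\cup(U+\varepsilon\mathbf 1).$$

Take $f,f'\in F$, $t,t'\in T$ and $b\in B^0$. If $f+b+t\geqq f'+t'$, then $f+b\geqq f'$. Hence $f+b=f'$, and then $t=t'$. Similarly, $u+\varepsilon\mathbf 1+b\geqq f'+t'$ with $u\in U$ would give $u+b\geqq f'$, which is impossible. Thus $F+T$ has $k|F|$ points, and no point of $A+B^0$ dominates any of them.

It follows that $F+T\subseteq\mathscr{E}(A)$, and that $f+t$ is kept unless $f$ is a source. So $|L|\leqq k\sigma+|U|$. If $u\in U$ covers $x$, every point of $x+T$ is dominated by a point of $u+\varepsilon\mathbf 1+B$. So $|N|\leqq k\ell+|B||U|$. ∎

Choosing one harmless point for each member of $(F+B)\setminus F$ that is not a leak, we find that a finite pattern with $\sigma$ sources and $\ell$ leaks gives
$$\delta_B(k|F|)\leqq k(\sigma+\ell)+|B|(|B|+1)|F|.\tag{1}$$
In particular, $\delta_B$ is bounded if a finite perfect pattern exists.

**Lemma 3.** *If $\liminf_{n\to\infty}\delta_B(n)/n=0$, then a perfect pattern exists.*

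*Proof.* Let $\Lambda_1\subseteq\Lambda_2\subseteq\cdots$ be finite sets with union $\Lambda$. For each $i$ there is a finite $A$ with $|\mathscr{E}(A)|>(|\Lambda_i|+1)d(A)$, and hence $|S|>|\Lambda_i|\,d(A)$. Some $s\in S$ therefore has $s+\Lambda_i$ disjoint from $L\cup N$. Translate $A$ so that $s=0$, and let $F_i=S\cap\Lambda$. By Lemma 1, any fixed point of $\Lambda$ is neither a source nor a leak of $F_i$ once $i$ is large.

Pass to a subsequence along which the indicator functions of the $F_i$ converge pointwise. The limit set $F$ contains $0$. It is a pattern because each of its finite subsets lies in some $F_i$, and it has no sources because $B$ is finite.

Let $x\in(F+B)\setminus F$. Then $x\in(F_i+B)\setminus F_i$ for large $i$. Hence there is a $b\in B$ such that $x-b$ is harmless for infinitely many $F_i$. Every point of $F$ eventually belongs to $F_i$, so $x-b$ is harmless for $F$. ∎

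An arbitrary finite portion of a perfect pattern may have many sources and leaks along its boundary. The next lemma shows that this cost can be avoided at every scale.

**Lemma 4.** *Suppose a perfect pattern exists. Then either a finite perfect pattern exists, or for every $m\geqq1$ there is a pattern with between $m$ and $(|B|+1)m$ points and with $O(1)$ sources and leaks.*

*Proof.* Let $F$ be perfect. Some $b\in B$ is a difference of two points of $F$, so $0$ does not dominate $b$. Thus $B$ contains either $0$ or a point with a positive coordinate.

**Case 1: some coordinate is negative throughout $B$.** Renumber the coordinates so that $b_1<0$ for all $b\in B$ and $b_2>0$ for some $b\in B$. Choose a group isomorphism $\kappa:\Lambda\to\mathbb{Z}^p$, and put $\gamma(x)=(x_2,\dots,x_q,\kappa(x))$. Let $v\in B$ maximize $\gamma(b)/|b_1|$ lexicographically. Then $v_2>0$. Define an additive map on $\Lambda$ by
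$$\phi(x)=\gamma(x)+\frac{x_1}{|v_1|}\,\gamma(v).$$
We have $\phi(v)=0$ and $\phi(b)\leqq_{\rm lex}0$ for all $b\in B^0$.

Moreover, $x\succ0$ implies $\phi(x)>_{\rm lex}0$. Indeed, the first entry of $\phi(x)$ is positive unless $x_1=x_2=0$, and in that event $\phi(x)=\gamma(x)>_{\rm lex}0$.

If $\phi(x)=0$, then $\kappa(x)$ is a real multiple of $\kappa(v)$. The kernel of $\phi$ is therefore an infinite cyclic group $\mathbb{Z}w$, where we take $w_1<0$. The members of $B$ in the kernel have the form $\beta w$ with $1\leqq\beta\leqq\beta_0$, for some constant $\beta_0$.

Let $H=\{w,2w,\dots,mw\}$. The properties of $\phi$ show that $H$ is a pattern. Since $v\in B$ lies in the kernel, $H$ has at most $\beta_0$ sources. If $x\in H+B$ and $\phi(x)<_{\rm lex}0$, then $x-v$ is harmless, because $\phi(x-v+b)<_{\rm lex}0$ for all $b\in B^0$. The only possible leaks are thus $(m+1)w,\dots,(m+\beta_0)w$.

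**Case 2: every coordinate is nonnegative somewhere on $B$.** Renumber the coordinates so that the lexicographically greatest member $b^*$ of $B$ satisfies $b^*\geqq_{\rm lex}0$. We claim that each of the following operations takes a tight pattern $H$ to a tight pattern $H'$, provided $H'\ne\emptyset$:

1. passing to $H[f]$, where $f\in H$;
2. intersecting with an orthant $\{x:x\geqq g\}$;
3. deleting the lexicographically least point, when $H$ is finite.

A leak of $H'$ would have to be a deleted point $x\in H'+B$. Under the first operation there is no such point. Under the second, $x_i<g_i$ for some $i$. If $b\in B$ has the greatest $i$th coordinate, then $(x-b+b')_i<g_i$ for all $b'\in B^0$, so $x-b$ is harmless for $H'$. Under the third, $x-b^*+b'\leqq_{\rm lex}x$ for all $b'\in B^0$, so $x-b^*$ is harmless for $H'$. This proves the claim.

Since $F$ has no sources, a path in $F$ can be extended backwards indefinitely. If this process repeats a point $f$, then $F[f]$ is perfect. In that event $F[f]$ is either finite, and we are done, or it contains arbitrarily long simple paths. We may therefore assume that $F$ contains a simple path with $m$ points, for every $m$.

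Fix $m$. For such a path $Q$, let $\mu(Q)$ be the coordinatewise minimum of its points. Let $H_Q$ be the set of points reachable from the first point of $Q$ within $F\cap\{x:x\geqq\mu(Q)\}$. It is tight and contains $Q$.

Some $H_Q$ is finite. Otherwise each $H_Q$ would contain infinitely many simple $m$-point paths $Q'$, namely the final portions of shortest paths to its distant points. All of these satisfy $\mu(Q')\geqq\mu(Q)$. We could then choose distinct paths $Q_1,Q_2,\dots$ with $\mu(Q_1)\leqq\mu(Q_2)\leqq\cdots$. Two of them have the same sequence of steps, so $Q_j=Q_i+z$ for some $i<j$ and $z\neq0$. But then $z=\mu(Q_j)-\mu(Q_i)\succ0$, and one point of $F$ dominates another.

Call a pattern $H$ *rooted* if $H=H[f]$ for some $f$. A rooted pattern has at most one source. We have found a finite rooted tight pattern with at least $m$ points. Let $H=H[f]$ be one of least cardinality, and delete its lexicographically least point $x$. Every remaining point is reachable within $H\setminus\{x\}$ from $f$ or from a point of $x+B$. Thus $H\setminus\{x\}$ is a union of at most $|B|+1$ smaller rooted tight patterns. By minimality, each has at most $m-1$ points. Hence $|H|\leqq1+(|B|+1)(m-1)$. ∎

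*Proof of Theorem 1.* If there is no perfect pattern, Lemma 3 gives $\delta_B(n)=\Theta(n)$. If there is one, Lemma 4 and (1) show that either $\delta_B$ is bounded or, on taking $k=m$, that $\delta_B(m^2)=O(m)$. This proves the dichotomy and shows that
$$\delta_B(n)=O(\sqrt n)\iff\text{a perfect pattern exists.}\tag{2}$$

If $A$ satisfies (E) and $\mathscr{E}(A)\ne\emptyset$, then $L=N=\emptyset$, and Lemma 1 supplies a perfect pattern.

Conversely, let $B$ be integral and let $F\subseteq\mathbb{Z}^q$ be perfect. Let $U$ be the set of all integral harmless points, and put
$$A=F\cup\bigl(U+(0,1)^q\bigr).$$
For integral $x,y$ and $t\in(0,1)^q$, the inequality $x+t\geqq y$ implies $x\geqq y$. So no point of $A+B^0$ dominates a point of $F$. As $F\subseteq F+B$, all points of $F$ are efficient in both $A$ and $A+B$. Every point of the open sets $U+(0,1)^q$ and $U+B+(0,1)^q$ is dominated within the same open set. The second of these sets also dominates every point of $(F+B)\setminus F$, because $F$ has no leaks. Hence $\mathscr{E}(A+B)=\mathscr{E}(A)=F$. ∎

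The gap in Theorem 1 is the only restriction on rational exponents between $0$ and $1$.

**Theorem 2.** *Let $\alpha\geqq0$ be rational. There exist $q$ and a finite $B\subset\mathbb{R}^q$ with $\delta_B(n)=\Theta(n^\alpha)$ if and only if $\alpha\leqq\frac12$ or $\alpha=1$. The set $B$ can be taken integral.*

*Proof.* See Section 5.2. ∎

With two criteria there are far fewer possibilities.

**Theorem 3.** *If $B\subset\mathbb{Q}^2$, then $\delta_B(n)$ is $O(1)$, $\Theta(\sqrt n)$ or $\Theta(n)$. There is an algorithm that determines from $B$ which case holds.*

*Proof.* Assume $B$ is integral. If $0$ dominates every member of $B$, there is no perfect pattern and $\delta_B(n)=\Theta(n)$. Otherwise there are two cases, which linear programming distinguishes.

**Case 1: no sum of members of $B$, with repetitions allowed, dominates $0$.** By Farkas' lemma, some rational vector $\lambda$ with positive entries has $\max_{b\in B}\lambda\cdot b\leqq0$. Since $B$ contains $0$ or a point with a positive coordinate, there is also such a vector for which the maximum is nonnegative. On the segment between them we find a rational positive $\lambda$ for which the maximum is $0$.

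Choose $w\ne0$ with $\lambda\cdot w=0$ such that each $b\in B$ either belongs to $\mathbb{Z}w$ or is dominated by a member of $\mathbb{Z}w$. This is possible because the members of $B$ on the line $\lambda\cdot x=0$ are rational, and each of the others is dominated by a whole segment of that line.

Let $A=\{w,\dots,nw\}$. No point of $A+B^0$ dominates a point of $A$. All but $O(1)$ points $a\in A$ belong to $A+B$ and have every point of $a+B$ equal to or dominated by a point of $A\cap(A+B)$. Hence $d(A)=O(1)$.

**Case 2: $b^1+\dots+b^l\succ0$ for some $b^1,\dots,b^l\in B$.** Let the integer $M$ bound the absolute values of the coordinates of the partial sums. Take a finite $A$ and $s\in S$. Put $s^0=s$. As long as $s^{i-1}\in S$, use (O3) to choose $s^i\in S\cup N$ with $s^i\geqq s^{i-1}+b^i$. A point $s^l$ would dominate $s$, so the process stops earlier, at some $x\in N$ with $x\geqq s-M\mathbf 1$. By (O2),
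$$x_c<s_c\leqq x_c+M\quad\text{for some }c\in\{1,2\}.$$
Two distinct points of $S$ in the same coset of $\Lambda$ differ by a nonzero integer in each coordinate. So a coset contains at most $2M|N|$ points of $S$.

If a finite perfect pattern exists, $\delta_B$ is bounded by (1). If not, Lemma 1 shows that every coset meeting $S$ also meets $L\cup N$. Then $|S|\leqq2M\,d(A)^2$, and so $\delta_B(n)=\Omega(\sqrt n)$. Theorem 1 now gives the three alternatives.

By (2), it remains to decide whether a perfect pattern exists in $\mathbb{Z}^2$, and whether a finite one does. List a set $F\subset\mathbb{Z}^2$ of mutually incomparable points by increasing first coordinate. Its successive differences have the form $(\xi,-\zeta)$, with $\xi,\zeta$ positive integers.

Fix an integer $K>3\max_{b,i}|b_i|$. Whether $F$ is a perfect pattern depends only on the comparisons $f+z\geqq f'$, where $f,f'\in F$ and $z$ is integral with $|z_1|,|z_2|<K$. These comparisons are unchanged if every $\xi$ or $\zeta$ exceeding $K$ is replaced by $K$. They all fail when $f$ and $f'$ are at least $K$ places apart.

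We are therefore looking for a finite or infinite word over a finite alphabet that passes a computable test at each position. The test involves only the $K$ letters on either side, or fewer near an end. Both existence questions reduce to finding paths and cycles in the finite graph of overlapping windows that pass the test. ∎

**Example 1.** All three cases occur. For $B=\{(1,-1)\}$ we have $\mathscr{E}(A+B)=\mathscr{E}(A)+(1,-1)$, and arithmetic progressions give $\delta_B(n)=2$.

For $B=\{(2,-1),(-1,2)\}$, both members are blocked. There is no perfect pattern, and $\delta_B(n)=\Theta(n)$.

Now let $B=\{(2,-1),(-1,2),(6,-6)\}$, which falls under Case 2 of the last proof. The only possible step is $(6,-6)$, so no finite pattern is perfect. However, $F=\mathbb{Z}(6,-6)$ is perfect. To see this, note that $y\geqq f$ for some $f\in F$ exactly when $[-y_2,y_1]$ contains a multiple of $6$. This test shows that $F$ is a pattern and that the points of $F+(3,-3)$ are harmless. These points cover $F+(2,-1)$ and $F+(-1,2)$. Hence $\delta_B(n)=\Theta(\sqrt n)$.

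**Example 2.** Theorem 3 does not extend to three criteria, even when $|B|=2$. Let $B=\{b,b'\}$ with $b=(-1,1,0)$ and $b'=(-1,0,1)$. We show that $\delta_B(n)=\Theta(n^{1/3})$.

Distinct points of $\Lambda$ are incomparable. So $F=\{ib+jb':0\leqq i,j<m\}$, with $i,j$ integers, is a pattern with one source. The $2m$ points $mb+(j-1)b'$ and $(i-1)b+mb'$, for $0\leqq i,j<m$, are harmless and cover $(F+B)\setminus F$. Lemma 2 with $k=m$ gives $\delta_B(m^3)=O(m)$.

For the lower bound, let $A$ be finite. We claim that every slab $\theta\leqq x_2<\theta+1$ meeting $S$ also meets $L\cup N$. Choose $s\in S$ in the slab with $s_3$ greatest. By (O3) and (O1), there is a $z\in S\cup N$ with $z\geqq s+b'$, where $z=a+b'$ or $z=a+b$ for some $a\in S\cup L$.

If $z=a+b'$, then $a=s$. So $z$ lies in the slab and has $z_3>s_3$, whence $z\in N$. If $z=a+b$, then $a\geqq s+(0,-1,1)$, and (O2) forces $a_2<s_2\leqq a_2+1=z_2$. One of $a,z$ lies in the slab. Its third coordinate exceeds $s_3$, so it belongs to $L\cup N$. This proves the claim.

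Within one coset of $\Lambda$, the second coordinate therefore takes at most $d(A)$ values on $S$. By symmetry, so does the third, and these two coordinates determine a point of the coset. Every coset meeting $S$ meets $L$, by Lemma 1 applied to a kept point with greatest first coordinate in that coset. Hence $|S|\leqq d(A)^3$, as required.

The algorithmic part of Theorem 3 also fails with three criteria.

**Theorem 4.** *Fix $q\geqq3$. No algorithm decides, given a finite $B\subset\mathbb{Z}^q$, whether $\delta_B(n)=\Theta(n)$ or $\delta_B(n)=O(\sqrt n)$. Equivalently, no algorithm decides whether (E) holds for some $A\subseteq\mathbb{R}^q$ with $\mathscr{E}(A)\ne\emptyset$.*

*Proof.* See Section 5.3. ∎

## 4 Summary and discussion

We have measured how nearly finite sets can satisfy (E). If the proportion of efficient points that change can be made arbitrarily small, then their number can be reduced to $O(\sqrt n)$ (Theorem 1). Every rational exponent up to $\frac12$ occurs (Theorem 2), although rational data with two criteria allow only three orders of growth (Theorem 3).

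These results also bear on Mifrani's question about counterparts of the failure theorems for infinite $A$. For rational $B$, equality (E) fails for every set having an efficient point exactly when it fails by a fixed proportion for all large finite efficient sets. This property of $B$ can be tested with two criteria, but not with three (Theorem 4).

We have not determined whether irrational exponents or logarithmic growth can occur, or which exponents occur for a given $q\geqq3$. We also do not know whether the last assertion of Theorem 1 holds for irrational $B$. Finally, Lemma 2 uses arbitrarily small displacements, so the variant in which $A$ must lie in $\mathbb{Z}^q$ would need a different argument.

## 5 Appendix: Proofs of Theorems 2 and 4

### 5.1 A lemma on walks

Both constructions force the paths in a pattern to follow a prescribed directed graph. For a vertex $v$, let $\chi_v$ be the corresponding unit vector. For an arc $a$ from $v$ to $v'$, put $\partial a=\chi_{v'}-\chi_v$. In this appendix, "norm" means the sum of the absolute values of the entries.

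**Lemma 5.** *Consider a directed graph with no loops and no pair of opposite arcs; parallel arcs are allowed. Let $a_1,\dots,a_n$ be arcs such that the sum of $\partial a_i$ over any two or three consecutive indices has norm at most $2$. Then $a_1,\dots,a_n$ or $a_n,\dots,a_1$ is a walk.*

*Proof.* Some cancellation occurs in $\partial a_i+\partial a_{i+1}$. So either $a_i$ ends where $a_{i+1}$ begins, or $a_{i+1}$ ends where $a_i$ begins. Suppose the two possibilities occur at adjacent junctions, among consecutive arcs $a,a',a''$. Then $a$ and $a''$ both end at the tail of $a'$, or both begin at its head. There are no loops or opposite arcs, so exactly one cancellation occurs in $\partial a+\partial a'+\partial a''$. This sum has norm $4$, a contradiction. ∎

### 5.2 Proof of Theorem 2

Necessity follows from Theorem 1, and Example 1 supplies $\alpha=0$ and $\alpha=1$. Write any remaining $\alpha$ as $j/(j+r)$, with integers $1\leqq j\leqq r$ and $r\geqq2$.

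**Construction.** Let $e_1,\dots,e_r$ be the unit vectors of $\mathbb{Z}^r$. List $W=\{\pm e_1,\dots,\pm e_r\}$ as $w_0,\dots,w_{2r-1}$. Form a graph on $\{0,\dots,2r-1\}$ with an arc $v\to v+1$ labelled $0$ for each $v<2r-1$. Add $r$ *return arcs* $2r-1\to0$, labelled $e_1,\dots,e_r$.

Take $q=6r+2$, and divide the coordinates into six blocks of lengths $r,r,r,r,2r,2$. For $t\in\mathbb{Z}^r$ and a vertex $v$, put
$$p(t,v)=\bigl(t+w_v,\ -t,\ w_v,\ -w_v,\ \chi_v,\ (0,0)\bigr).$$
To an arc $v\to v'$ with label $\tau$, associate the vector $p(\tau,v')-p(0,v)$. Let $\Sigma$ be the set of these vectors. Let $\Phi$ consist of those sums of two or three members of $\Sigma$, with repetitions allowed, whose fifth block has norm greater than $2$.

Let $\eta,h,h'$ vanish in the first five blocks and have sixth blocks $(1,0)$, $(4,-3)$ and $(-3,4)$, respectively. For each $j$-element set $I\subseteq\{1,\dots,r\}$, with indicator vector $\mathbf 1_I$, put
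$$c_I=\bigl(-e_1,\ 0,\ \mathbf 1_I-e_1,\ e_1,\ \mathbf 1,\ (1,0)\bigr).$$
Let $\Pi$ consist of $\Phi+\eta$ and all the $c_I$. Let $\bar c$ have sixth block $(-1,0)$ and all other entries equal to an integer so large that $c+\bar c\succ0$ for every $c\in\Pi$. Finally, set
$$B=\Sigma\cup\Pi\cup\{\bar c,h,h'\}.$$
Every member of $B\setminus\Sigma$ is blocked.

**Lower bound.** Let $A$ be finite. We may assume $S\ne\emptyset$. By (O4), all steps of a path in $S$ lie in $\Sigma$. No two points of $S$ differ by some $y\in\Phi$, because $s+y+\eta\in A+B$ dominates $s+y$. By Lemma 5, the arcs of any path in $S$ form a walk when read in one of the two directions.

In particular, every $2r$ consecutive steps include exactly one return arc. A return arc lowers the coordinate sum of the second block, and other arcs leave it unchanged. So $S$ has no closed paths. Every point of $S$ is therefore reachable from a source, and by (O1) there are at most $|B||L|$ sources.

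Fix a source $s_0$ and put $H=S[s_0]$. Every $s\in H$ has the form $s_0+p(t,v')-p(0,v)$. The set $Y$ of first blocks of points of $H$ thus lies in a translate of $\mathbb{Z}^r$, and $|H|\leqq4r^2|Y|$.

All but $O(1)$ points $s\in H$ end a path of at least $4r$ steps. The last $4r$ steps include the $2r-1$ steps between two successive return arcs. These steps join $2r$ points, all at distance $O(1)$ from $s$. Because $W=-W$, in either direction of reading the points can be written $s^w$, $w\in W$, where the first four blocks of $s^w$ are
$$o+(w,\ 0,\ w,\ -w)$$
for a common vector $o$. Their fifth blocks differ by at most $1$ in each entry, and their sixth blocks agree.

Fix $I$. By (O3) and (O4), there is an $x\in N$ with $x\geqq s^{e_1}+c_I$. The first four blocks of $x$ are at least $o+(0,0,\mathbf 1_I,0)$. For each $i\in I$, it follows that $x$ is at least $s^{e_i}$ in every coordinate, except possibly the $i$th coordinate of the first block. By (O2),
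$$o_i\leqq x_i<o_i+1\qquad\text{for all }i\in I.$$
Thus $x$ determines the coordinates $s_i$, $i\in I$, up to a bounded error. The projection $Y_I$ of $Y$ onto these coordinates therefore has $O(|N|+1)$ points.

We now use the inequality of Loomis and Whitney (1949), in the general form given by Chung, Graham, Frankl and Shearer (1986). For a finite $Y\subset\mathbb{R}^r$, it states that
$$|Y|^{\binom{r-1}{j-1}}\leqq\prod_{|I|=j}|Y_I|.$$
It gives $|H|=O\bigl((|N|+1)^{r/j}\bigr)$. Summing over the sources, we obtain $|\mathscr{E}(A)|=|S|+|L|=O\bigl(d(A)^{1+r/j}\bigr)$. Hence $\delta_B(n)=\Omega(n^\alpha)$.

**Upper bound.** Let
$$F=\{p(t,v):t\in\{0,\dots,m-1\}^r,\ 0\leqq v<2r\}.$$
Its $2rm^r$ points are mutually incomparable, and all except possibly $p(0,0)$ lie in $F+\Sigma$. Put $Z=\bigl(F+(B\setminus\{h,h'\})\bigr)\setminus F$. We express $Z$ as a union of $O(m^j)$ classes, such that the coordinatewise maximum $x$ of a nonempty class satisfies $x\geqq f$ for no $f\in F$.

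First, for each coordinate, form the class of points of $Z$ that fall below the minimum of that coordinate on $F$. These $q$ classes have the required property, and they contain the following points:

- the points of $F+\bar c$, which have a negative entry in the sixth block;
- the points of $F+\Phi+\eta$, since the negative entries in the fifth block of a member of $\Phi$ sum to at most $-2$;
- the points of $(F+\Sigma)\setminus F$, since using an arc at the wrong vertex creates a negative entry in the fifth block, and leaving the range of $t$ creates an entry $-m$ in the second.

The remaining points have the form $p(t,v)+c_I$. Group them according to $I$, $v$ and $(t_i)_{i\in I}$, which gives $O(m^j)$ classes. Suppose the maximum $x$ of such a class satisfies $x\geqq p(t',v')$, and put $\Delta=w_v-e_1$. The third and fourth blocks give $\Delta\leqq w_{v'}\leqq\Delta+\mathbf 1_I$. For $i\in I$, adding the $i$th inequalities of the first two blocks gives $(w_{v'})_i\leqq\Delta_i$. Thus $w_{v'}=\Delta$. This is impossible, since the coordinate sum of $w_{v'}$ is odd and that of $\Delta$ is even.

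The points of $F+h$ and $F+h'$ have a negative entry in the sixth block. Together with the property of the classes, this shows that $F$ is a pattern.

For each class maximum $x$, the point $x-h$ covers the class and is harmless. Indeed, adding $h$ returns $x$, while adding any other member of $B^0$ leaves the first entry of the sixth block at most $1-4+1<0$. If $g$ is the coordinatewise maximum of $F$, then $g+h-h'$ and $g+h'-h$ cover $F+h$ and $F+h'$, respectively. They are harmless because their sixth blocks are $(7,-7)$ and $(-7,7)$.

Lemma 2 now applies with $\sigma\leqq1$, $\ell=0$, $|U|=O(m^j)$ and $k=m^j$. It gives $\delta_B(2rm^{r+j})=O(m^j)$, and so $\delta_B(n)=O(n^\alpha)$. ∎

### 5.3 Proof of Theorem 4

A *tile set* consists of a finite nonempty set $C$ and a relation
$$D\subseteq C\times\{(\pm1,0),(0,\pm1)\}\times C.$$
A *snake* is a sequence of distinct points $z_i\in\mathbb{Z}^2$, with labels $c_i\in C$, such that $(c_i,z_{i+1}-z_i,c_{i+1})\in D$ for consecutive indices. We use the following result of Adleman et al. (2002); see also Kari (2002) and, for this formulation, Aubrun and Bitar (2023, Theorem 1).

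> No algorithm decides whether a given tile set admits a snake indexed by all of $\mathbb{Z}$.

By compactness, such a snake exists exactly when there are snakes of every finite length.

We compute from $(C,D)$ a set $B\subset\mathbb{Z}^3$ that has a perfect pattern exactly when such a snake exists. By (2) and Theorem 1, this proves Theorem 4 for $q=3$. Appending zero coordinates handles larger $q$, since perfect patterns may be sought inside $\Lambda$.

**Construction.** For $\theta\in\mathbb{Z}/8\mathbb{Z}$, let $e(\theta)\in\mathbb{Z}^2$ be the unit vector at angle $\theta\pi/2$. Form a graph on $C\times\mathbb{Z}/8\mathbb{Z}\times\mathbb{Z}/3\mathbb{Z}$ with an arc
$$a:(c,\theta,\rho)\to(c',\theta',\rho+1)$$
whenever $(c,e(\theta),c')\in D$ and $\theta'-\theta\in\{-1,0,1\}$. The last component excludes loops and opposite arcs. The second counts quarter turns and will exclude closed curves.

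Number the vertices $1,\dots,\nu$. For an arc $a$ as above, put $\hat a=(e(\theta),\partial a)\in\mathbb{Z}^2\times\mathbb{Z}^\nu$. Let $\Phi$ consist of:

- the sums of two or three vectors $\hat a$, with repetitions allowed, whose second component has norm greater than $2$, together with their negatives;
- the vectors $(0,\chi_v-\chi_{v'})$ with $v\ne v'$.

Define an additive map $\psi:\mathbb{Z}^2\times\mathbb{Z}^\nu\to\mathbb{Z}^3$ by
$$\psi(z,\omega)=20\,(y_1,y_2,-y_1-y_2),\qquad y=5^\nu z+\Bigl(\sum_{v=1}^\nu5^{v-1}\omega_v,\ 0\Bigr).$$
If all $|\omega_v|\leqq4$, then $\psi(z,\omega)=0$ only for $(z,\omega)=0$. Indeed, the sum has absolute value below $5^\nu$, which forces $z=0$. Successive reductions modulo $5$ then give $\omega=0$.

With $h=(4,-3,0)$ and $h'=(-3,4,0)$, let
$$B=\{\psi(\hat a):a\text{ an arc}\}\cup\bigl(\psi(\Phi)+\mathbf 1\bigr)\cup\{h,h'\}.$$
Since $\Phi=-\Phi$ and $h+h'\succ0$, all members of $B$ other than the $\psi(\hat a)$ are blocked.

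**From a perfect pattern to snakes.** A perfect pattern has paths of every length, possibly with repeated points. By (O4), the steps of such a path are $\psi(\hat a_1),\dots,\psi(\hat a_n)$ for some arcs. No sum of consecutive $\hat a_i$ lies in $\Phi$, because $\psi(\Phi)+\mathbf 1\subseteq B$. This property survives reversal of the sequence. By Lemma 5, we may therefore assume that the arcs form a walk through vertices $v_i=(c_i,\theta_i,\rho_i)$, $0\leqq i\leqq n$.

Put $z_0=0$ and $z_{i+1}=z_i+e(\theta_i)$. If $z_i=z_l$, the second kind of vector in $\Phi$ forces $v_i=v_l$. Suppose such a repetition occurs, and take one with $l-i>0$ least. Consecutive directions are never opposite, so $z_i,\dots,z_l$ is a simple closed polygon. Its signed exterior angles sum to $\pm2\pi$. Hence $\theta_l-\theta_i\equiv4\pmod8$, contradicting $v_i=v_l$. The $z_i$ are thus distinct, and we have snakes of every length.

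**From a snake to a perfect pattern.** Let $(z_i,c_i)_{i\in\mathbb{Z}}$ be a snake. It never immediately reverses direction. So we can choose $\theta_i$ with $e(\theta_i)=z_{i+1}-z_i$ and $\theta_{i+1}-\theta_i\in\{-1,0,1\}$. Put $v_i=(c_i,\theta_i,i\bmod3)$ and
$$F=\{\psi(z_i,\chi_{v_i}):i\in\mathbb{Z}\}.$$
Then $F\subseteq F+B$. A vector $(z_l-z_i,\chi_{v_l}-\chi_{v_i})$ never lies in $\Phi$. Its second component differs from that of any member of $\Phi$ by at most $4$ in each entry. Hence $F-F$ is disjoint from $\psi(\Phi)$.

Let $\Omega$ be the lattice of vectors in $20\mathbb{Z}^3$ with coordinate sum zero. It contains the image of $\psi$, and each of its nonzero vectors has an entry at most $-20$. So, for $y\in\Omega$ and a vector $\epsilon$ with all $|\epsilon_i|<20$,
$$y+\epsilon\geqq0\iff y=0\text{ and }\epsilon\geqq0.\tag{3}$$

Each member of $B^0$, and hence of $F+B^0$, is a point of $\Omega$ plus an *offset* in $\{0,\mathbf 1,h,h'\}$. Suppose $f+b\geqq f'$ with $f,f'\in F$ and $b\in B^0$. By (3), either the offset is $0$ and $f+b=f'$, or it is $\mathbf 1$ and $f'-f\in\psi(\Phi)$. The latter has been excluded. Thus $F$ is a pattern, and no $x\in(F+B)\setminus F$ satisfies $x\geqq f'$ for any $f'\in F$.

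It remains to cover such an $x$. All combinations of offsets below have entries of absolute value at most $12$, so (3) applies to them.

If the offset of $x$ is not $h$, then $x-h$ is harmless. Adding $h$ returns $x$, and adding any other member of $B^0$ gives an offset with first entry at most $1-4+1<0$.

If the offset of $x$ is $h$, then $x-h'$ is harmless. Adding any member of $B^0$ gives an offset with second entry at most $-3-4+4<0$.

So $F$ has no leaks and is perfect. ∎
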